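\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper, margin=2.7cm]{geometry}
\usepackage{amsmath, amsthm, amssymb, mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\calL}{\mathcal L}
\newcommand{\calK}{\mathcal K}
\newcommand{\calR}{\mathcal R}
\newcommand{\MR}{\mathrm{MR}}
\newcommand{\sMR}{\mathscr{MR}}
\newcommand{\Obs}{\mathscr O}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Invariance of admissible observation operators]{On the invariance of admissible observation operators beyond Miyadera--Voigt perturbations}
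\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider operators $A(t)$ on a Banach space which have a common domain, have maximal regularity, and satisfy a relative $\nu$-Dini condition in time. We prove that the $L^\theta$-admissible observation operators, $1<\theta<\infty$, are invariant under a class of perturbations which contains the $L^\mu$-admissible ones, $\mu>1$, and whose members need not even be $L^1$-admissible. If the $A(t)$ have a uniformly bounded $H^\infty$-calculus of angle less than $\pi/2$, the class contains $b(t)Q$ whenever $b$ is a bounded measurable scalar function and $\|Q(\lambda+A(0))^{-1}\|=O((\log\log\lambda)^{-\alpha})$ with $\alpha>1$. Invariance can fail for $\alpha=1$. For invariance under all small operator-valued coefficients in place of $b$, we show that $L^1$-admissibility is sufficient, and necessary away from the final time. We apply the results to a heat equation with point observation at the critical exponent.
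\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

This paper asks how large a time-dependent perturbation of a parabolic equation may be if it is to leave the admissible observation operators unchanged. Background on admissibility can be found in \cite{TW09} for semigroups and in \cite{S02} for evolution families.

We begin with the setting. Let $X$, $D$, $Y$ be complex Banach spaces, with $D$ embedded densely and continuously in $X$. Consider the system
\[
\dot u(t)+A(t)u(t)=0,\qquad u(s)=x,\qquad y(t)=Cu(t),\qquad 0\le s\le t\le\tau,
\]
where $A(t)\in\calL(D,X)$ and $C\in\calL(D,Y)$. The operator $C$ is $L^\theta$-admissible, written $C\in\Obs^\theta_Y(A(\cdot))$, if $\|y\|_{L^\theta(s,\tau;Y)}\le\gamma\|x\|$ with $\gamma$ independent of $s$ and of $x\in D$. Given $P(t)\in\calL(D,X)$, we put $A^P(t)=A(t)+P(t)$ and study the equality
\begin{equation}\label{goal}
\Obs^\theta_Y(A(\cdot))=\Obs^\theta_Y(A^P(\cdot)).
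\end{equation}

For semigroups, Hadd and Idrissi \cite{HI06} proved \eqref{goal} when $P$ is itself $L^\theta$-admissible, and Mei and Peng \cite{MP10} allowed the exponents of $P$ and $C$ to differ. Non-autonomous Miyadera--Voigt perturbations and feedbacks are treated in \cite{RRSV00,S02}. Our starting point is a theorem of El Mennaoui, Hadd and Kharou \cite[Theorem 4.6]{EHK22}. They assume that each $A(t)$ has maximal regularity and that $A(\cdot)$ is relatively $\nu$-Dini (condition {\bf(H1)} below), and that $P(\cdot)$ is $L^\mu$-admissible for some $\mu>1$ (condition {\bf(H2)}). They obtain \eqref{goal} for $1<\theta\le\mu$. More recently, Preu\ss ler and Schwenninger \cite{PS26} showed that on reflexive spaces an autonomous $L^1$-admissible operator is automatically a Miyadera--Voigt perturbation. Theewis and Veraar \cite{TV26} proved that maximal regularity survives perturbations of fractional lower order with critical singularities in time.

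We prove \eqref{goal} for perturbations which need not be admissible with any exponent $\mu\ge1$. Assume {\bf(H1)} and let
\[
P(t)=P_0(t)+P_1(t),\qquad P_0(t)=\sum_i b_i(t)Q_i(t).
\]
Here $P_1(\cdot)$ satisfies {\bf(H2)}, the sum is finite, and the scalar functions $b_i$ are only bounded and measurable. The $Q_i(\cdot)$ are relatively $\nu$-Dini and satisfy an estimate, stated in {\bf(H3)}, which replaces the absolute convergence in the Miyadera--Voigt condition by unconditional convergence at a very slow rate. Theorem \ref{thm:MR} shows that $A^P(\cdot)$ has maximal $L^q$-regularity for all $q\in(1,\infty)$ and generates a bounded evolution family on $X$. Our main result, Theorem \ref{main}, gives \eqref{goal} for all $\theta\in(1,\infty)$ and all $Y$. The case $P_0=0$, $\theta\le\mu$ is the theorem of \cite{EHK22}.

The gain is easy to measure when the $A(t)$ have a uniformly bounded $H^\infty$-calculus of angle less than $\pi/2$. For a constant operator $Q$, consider the estimate
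\begin{equation}\label{rho}
\|Qy\|\le\rho(\lambda)\big(\|y\|_D+\lambda\|y\|\big)\qquad(y\in D,\ \lambda\ge1).
\end{equation}
If $Q$ satisfies {\bf(H2)}, then \eqref{rho} holds with the power $\rho(\lambda)=c\lambda^{1/\mu-1}$, see \eqref{weiss}. Corollary \ref{cor} gives \eqref{goal} for $P(t)=b(t)Q$ as soon as $\rho(\lambda)=O((\log\log\lambda)^{-\alpha})$ with $\alpha>1$. Two results show the limits of this statement. For every $\theta\in(1,\infty)$ it fails at $\alpha=1$, even for $b=1$ (Proposition \ref{sharp}). Moreover, $b$ cannot be operator-valued: invariance under all small operator coefficients forces $Q$ to be $L^1$-admissible away from the final time (Theorem \ref{converse}).

Several ideas in the proofs come from earlier work. The comparison with the semigroups generated by the $-A(s)$ is that of Kharou \cite{Kharou}. The logarithmic cost of triangular truncation is classical \cite{KP70}. Its role in autonomous perturbations of the $H^\infty$-calculus is known from McIntosh and Yagi \cite{MY90} and from Kalton \cite{K07}, whose condition $\sum s_n/n<\infty$ on singular values has the same form as our rate condition. Unconditional dyadic sums are used as in Kalton and Weis \cite{KW01}. The new tool is a convex set of forcing terms which is stable under multiplication by measurable functions and under the feedback loop, and on which every admissible output is bounded.

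Section \ref{sec:2} contains the hypotheses and some elementary estimates. Maximal regularity and the perturbed evolution family are obtained in Section \ref{sec:3}, and the invariance of admissibility in Section \ref{sec:4}. Section \ref{sec:5} gives the application and the counterexample.

\section{Preliminaries on maximal regularity and admissibility}\label{sec:2}

Fix $\tau>0$ and assume $X\ne\{0\}$. A \emph{family} is a bounded, strongly measurable map from $[0,\tau]$ to $\calL(D,X)$ or $\calL(D,Y)$. We denote the embedding $D\to X$ by $\iota$ and the conjugate exponent of $q$ by $q'$. We put $\MR_q(a,b)=W^{1,q}(a,b;X)\cap L^q(a,b;D)$. Constants $c$ may depend on the coefficients of the equations and on the exponents, but not on the subinterval or the initial value.

\begin{definition}
Let $1<q<\infty$. A family $B(\cdot)$ belongs to $\sMR_q$ if, for every $[a,b]\subset[0,\tau]$ and $f\in L^q(a,b;X)$, the problem $\dot u+B(\cdot)u=f$, $u(a)=0$, has exactly one solution $u=S_Bf$ in $\MR_q(a,b)$.
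\end{definition}

It is enough to check this on all intervals shorter than some fixed length, see \cite[Section 2]{EHK22}. Extending $f$ by zero shows that the norm of $S_B$ is bounded independently of $[a,b]$. For $x\in D$, the solution of the homogeneous equation on $[s,\tau]$ with initial value $x$ is
\begin{equation}\label{UB}
U_B(\cdot,s)x=x-S_B(B(\cdot)x).
\end{equation}
By uniqueness, $S_B$ and $U_B$ are consistent for different values of $q$.

\begin{definition}
Let $B(\cdot)\in\sMR_2$ and $1\le\theta\le\infty$. A family $C(\cdot)$ is \emph{$L^\theta$-admissible for $B(\cdot)$ on $[a,b]$ with constant $\gamma$} if
\[
\|C(\cdot)U_B(\cdot,s)x\|_{L^\theta(s,b;Y)}\le\gamma\|x\|\qquad(a\le s<b,\ x\in D).
\]
The set of constant operators $C\in\calL(D,Y)$ with this property on $[0,\tau]$, for some $\gamma$, is $\Obs^\theta_Y(B(\cdot))$. We call $U_B$ \emph{bounded} if $\iota\in\Obs^\infty_X(B(\cdot))$.
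\end{definition}

This is the form of admissibility given in \cite[Proposition 4.2]{EHK22}. The next lemma is the usual combination of Duhamel's formula with Minkowski's inequality.

\begin{lemma}\label{transfer}
Let $C(\cdot)$ be $L^\theta$-admissible for $B(\cdot)\in\sMR_2$ on $[a,b]$ with constant $\gamma$. Then, for all $u\in\MR_2(a,b)$,
\[
\|C(\cdot)u\|_{L^\theta(a,b;Y)}\le\gamma\big(\|u(a)\|+\|\dot u+B(\cdot)u\|_{L^1(a,b;X)}\big).
\]
\end{lemma}

\begin{proof}
The functional $v\mapsto\|C(\cdot)v\|_{L^\theta}\in[0,\infty]$ is sublinear and, by Fatou's lemma, lower semicontinuous on $L^2(a,b;D)$. For $f\in C([a,b];D)$, put $F(t)=\int_a^tf$ and
\[
w_r=\one_{[r,b]}U_B(\cdot,r)f(r)=\one_{[r,b]}f(r)-S_B\big(\one_{[r,b]}B(\cdot)f(r)\big).
\]
The map $r\mapsto w_r\in L^2(a,b;D)$ is continuous, and $\int_a^bw_r\,dr=F-S_B(B(\cdot)F)=S_Bf$. Hence $\|C(\cdot)S_Bf\|_{L^\theta}\le\gamma\|f\|_{L^1}$. By density this holds for all $f\in L^2(a,b;X)$, which proves the lemma when $u(a)\in D$. The general case follows because $C^1([a,b];D)$ is dense in $\MR_2(a,b)$.
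\end{proof}

\begin{remark}\label{local}
(i) Apply the lemma on the pieces of a partition. It follows that $U_B$ is bounded if $\iota$ is $L^\infty$-admissible, with a common constant, on all sufficiently short intervals. Once $U_B$ is bounded, the admissibility of any $C(\cdot)$ may likewise be checked on short intervals.

(ii) A bounded $U_B$ extends to a strongly continuous evolution family on $X$. Continuity follows from \eqref{UB}. For the composition law, apply the lemma on $[r,\tau]$ to $U_B(\cdot,s)x-U_B(\cdot,r)y$, and let $y\in D$ tend to $U_B(r,s)x$.

(iii) For a constant operator $C$, the lemma applied to a constant function on $[a,a+r]$ gives
\begin{equation}\label{weiss}
\|Cy\|\le c\gamma r^{-1/\theta}\big(\|y\|+r\|y\|_D\big)\qquad(y\in D,\ 0<r\le b-a).
\end{equation}
\end{remark}

The Miyadera--Voigt argument (compare \cite{RRSV00,HI06}) takes the following form.

\begin{proposition}\label{miyadera}
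Let $B(\cdot)$ and $B(\cdot)+P(\cdot)$ belong to $\sMR_2$, and let $U_B$ be bounded. Suppose that $P(\cdot)$ is $L^1$-admissible for $B(\cdot)$ with a constant $\kappa<1$ on all sufficiently short intervals. Then $U_{B+P}$ is bounded, and $\Obs^\theta_Y(B(\cdot))=\Obs^\theta_Y(B(\cdot)+P(\cdot))$ for $1\le\theta\le\infty$.
\end{proposition}

\begin{proof}
On a short interval starting at $s$, let $u=U_B(\cdot,s)x$ and $v=U_{B+P}(\cdot,s)x$. Then $\|Pu\|_{L^1}\le\kappa\|x\|$. Lemma \ref{transfer} gives $\|Pv\|_{L^1}\le\kappa(\|x\|+\|Pv\|_{L^1})$, so $\|Pv\|_{L^1}\le c\|x\|$. Now apply the lemma to $v$ with the family $B(\cdot)$, and to $u$ with the family $B(\cdot)+P(\cdot)$. Remark \ref{local}(i) finishes the proof.
\end{proof}

We also need a smoothing estimate, obtained as in \cite{Kharou,EHK22}. Let $B(\cdot)\in\sMR_q$ and $u=U_B(\cdot,s)x$. Since $(\cdot-s)u=S_Bu$, we have
\begin{equation}\label{smooth}
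\|(\cdot-s)u\|_{L^q(s,s+h;D)}\le ch^{1/q}\sup_{[s,s+h]}\|u\|.
\end{equation}
If $U_B$ is bounded, it follows that
\begin{equation}\label{smooth2}
\|u\|_{L^q(s+r/2,s+r;D)}\le cr^{1/q-1}\|x\|\qquad(0<r\le\tau-s).
\end{equation}

A family $B(\cdot)$ is \emph{relatively $\nu$-Dini}, where $1<\nu<\infty$, if
\[
\|B(t)y-B(s)y\|\le\varpi(|t-s|)\|y\|_D+\eta\|y\|\qquad(y\in D,\ s,t\in[0,\tau])
\]
for some $\eta\ge0$ and some continuous $\varpi\ge0$ with $\varpi(0)=0$ and $\int_0^\tau(\varpi(t)/t)^\nu dt<\infty$. The first two hypotheses are those of \cite{EHK22}.
\begin{itemize}
\item[{\bf(H1)}] The family $A(\cdot)$ is relatively $\nu$-Dini for some $\nu$, and each $A(s)$ has maximal regularity, that is, belongs to $\sMR_2$ as a constant family.
\item[{\bf(H2)}] The family $P_1(\cdot)$ is $L^\mu$-admissible for $A(\cdot)$ on $[0,\tau]$, for some $\mu\in(1,\infty)$.
\end{itemize}
Under {\bf(H1)}, we have $A(\cdot)\in\sMR_q$ for all $q\in(1,\infty)$ \cite[Theorem 2.7]{ACFP07}, and each $-A(s)$, with domain $D$, generates an analytic semigroup $T_s$. Analyticity and maximal regularity are stable, with control of the constants, under perturbations of small relative bound. By compactness of $[0,\tau]$, we therefore have, uniformly in $s$ and in $t,h\in(0,1]$,
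\begin{equation}\label{uniform}
\begin{gathered}
\|T_s(t)\|_{\calL(X)}+t\|T_s(t)\|_{\calL(X,D)}\le c,\qquad\|y\|_D\le c(\|y\|+\|A(s)y\|),\\
\|T_s*f\|_{L^2(0,h;D)}\le c\|f\|_{L^2(0,h;X)}.
\end{gathered}
\end{equation}
The third hypothesis describes the new perturbations.
\begin{itemize}
\item[{\bf(H3)}] $P_0(t)=\sum_ib_i(t)Q_i(t)$ is a finite sum, the $b_i:[0,\tau]\to\mathbb C$ are bounded and measurable, and the families $Q_i(\cdot)$ are relatively $\nu$-Dini for some $\nu$. The operators $Z_{i,s}(r)=r^2Q_i(s)A(s)T_s(r)$ satisfy
\begin{equation}\label{uncond}
\Big\|\sum_{n=0}^Na_nZ_{i,s}(2^{-n}r)\Big\|_{\calL(X)}\le\omega(r)
\end{equation}
for all $i$, $s$, $N$, all $r\in(0,1]$ and all scalars $|a_n|\le1$. Here $\omega:(0,1]\to[0,\infty)$ is nondecreasing and
\begin{equation}\label{rate}
\int_0^{1/2}\frac{\omega(r)}{r\log(1/r)}\,dr<\infty.
\end{equation}
\end{itemize}
Taking the smallest exponent and adding the moduli, we may use the same $\nu$, $\varpi$, $\eta$ for $A(\cdot)$ and all the $Q_i(\cdot)$. Note that \eqref{rate} implies $\omega(0+)=0$.

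\section{The stability of maximal $L^p$-regularity and of the evolution family}\label{sec:3}

We start with two criteria for maximal regularity.

\begin{proposition}\label{MRcrit}
Let $B(\cdot)\in\sMR_q$ for all $q\in(1,\infty)$. Then the same holds for $B(\cdot)+P(\cdot)$ if the family $P(\cdot)$ has one of the following properties.
\begin{itemize}
\item[(i)] For each $\eps>0$ there is $c_\eps$ such that $\|P(t)y\|\le\eps\|y\|_D+c_\eps\|y\|$ for all $t$ and $y$.
\item[(ii)] $P(\cdot)$ is $L^1$-admissible for $B(\cdot)$ on intervals of length at most $h$, with a constant $\kappa(h)$ which tends to $0$ with $h$.
\end{itemize}
\end{proposition}

\begin{proof}
By a Neumann series, it suffices to show that the norm of $P(\cdot)S_B$ on $L^q(a,b;X)$ tends to $0$ uniformly as $b-a\to0$. In case (i), use $\|S_Bf\|_{L^q(a,b;X)}\le c(b-a)\|f\|_{L^q}$. In case (ii), Lemma \ref{transfer} bounds the norm on $L^1$ by $\kappa(b-a)$, and the norm on $L^{2q}$ is uniformly bounded. The Riesz--Thorin theorem gives the claim.
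\end{proof}

For $0<h\le\min(1,\tau)$, put $h_n=2^{-n}h$ and $I_n=(h_{n+1},h_n]$, $n\ge0$. Let $\phi_r=r^{-1}\one_{(0,r)}$. Under {\bf(H1)} and {\bf(H3)}, abbreviate $Q=Q_i(s)$, $T=T_s$ and $Z=Z_{i,s}$. Since $\frac d{dr}QT(r)=-r^{-2}Z(r)$, we have, for $0<t<h$ and $L\ge1$,
\begin{equation}\label{steklov}
QT(\max\{t,h_L\})=\phi_h(t)\,hQT(h)+\int_{1/2}^1\sum_{l=0}^{L-1}\phi_{\sigma h_l}(t)Z(\sigma h_l)\,\frac{d\sigma}\sigma.
\end{equation}

\begin{lemma}\label{relzero}
Assume {\bf(H1)} and {\bf(H3)}. Then $\eps_0(h):=\sup_{i,s}\|hQ_i(s)T_s(h)\|$ tends to $0$ as $h\to0$, and each $Q_i(\cdot)$ has property {\rm(i)} of Proposition \ref{MRcrit}.
\end{lemma}

\begin{proof}
The first claim follows from $h\|QT(h)\|\le ch+h\int_h^1\omega(r)r^{-2}dr$. Next, apply \eqref{steklov} to $z\in D$, integrate in $t$, and let $L\to\infty$. By \eqref{uncond},
\[
\Big\|Q\int_0^hT(t)z\,dt\Big\|\le(\eps_0(h)+\omega(h))\|z\|.
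\]
This extends to $z\in X$, because $\int_0^hT(t)dt\in\calL(X,D)$. It remains to apply $Q$ to the identity $y=T(h)y+\int_0^hT(t)A(s)y\,dt$ with $h$ small.
\end{proof}

Consequently, the families
\begin{equation}\label{Bs}
B(t)=A(t)+P_0(t),\qquad B_s(t)=A(s)+\sum_ib_i(t)Q_i(s)
\end{equation}
belong to $\sMR_q$ for all $q\in(1,\infty)$. Note that the functions $b_i$ are not frozen in $B_s$.

In general, $\|P_0u\|_{L^1}$ is not controlled by the norm in $X$ of the initial value of a solution $u$. We therefore need a substitute for the unit ball of $L^1$. For a finite sequence $z=(z_n)$ of vectors or operators, put
\[
[z]=\sup_{|a_n|\le1}\Big\|\sum_na_nz_n\Big\|,\qquad\text{and let}\quad\ell(N)=\log(N+e).
\]

\begin{definition}
An \emph{atom} is a function $f=\sum_{n=0}^Ng_nz_n$, where the scalar function $g_n$ vanishes outside $I_n$, $\|g_n\|_2\le h_n^{-1/2}$, $z_n\in X$, and $\ell(N)[z]\le1$. We denote by $\calK=\calK_h$ the closed convex hull of the atoms in $H=L^2(0,h;X)$.
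\end{definition}

The set $\calK$ is invariant under multiplication by measurable scalar functions of modulus at most $1$. Every atom is a limit in $H$ of atoms with $z_n\in D$. Functions on $(0,\infty)$ are tacitly restricted to $(0,h)$.

We record two facts. First, if $G_n$ vanishes outside $[0,2h_n]$ and $\|G_n\|_2\le h_n^{-1/2}$, then for arbitrary $z_n\in X$,
\begin{equation}\label{molecule}
\sum_{n=0}^NG_nz_n\in c\,\ell(N)[z]\,\calK.
\end{equation}
Indeed, with $I_{-1}=\emptyset$, the function $\sum_nG_n\one_{I_{n+d}}z_n$ is $2^{-d/2}\ell(N+d+1)[z]$ times an atom, and we sum over $d\ge-1$.

Second, for every interval $J\subset[0,N]$ and $|\xi|\le\pi$,
\[
\Big|\sum_{n\in J}e^{in\xi}\Big|\le W_N(\xi):=\min\Big\{N+1,\frac\pi{|\xi|}\Big\},\qquad\int_{-\pi}^\pi W_N(\xi)\,d\xi\le c\,\ell(N).
\]
For an atom, let $m_n=\int g_n$, so that $|m_n|\le\|g_n\|_1\le1$. With $F(\xi)=\sum_ne^{in\xi}m_nz_n$ and $\beta_l(\xi)=\sum_{l<n\le N}e^{-in\xi}$, we obtain
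\begin{equation}\label{tail}
\sum_{n>l}m_nz_n=\frac1{2\pi}\int_{-\pi}^\pi\beta_l(\xi)F(\xi)\,d\xi,\qquad|\beta_l|\le W_N,\quad\|F(\xi)\|\le[z].
\end{equation}

The following lemma is the key estimate.

\begin{lemma}\label{key}
Let $Z_0,\dots,Z_L\in\calL(X)$, $\sigma\in[\frac12,1]$, and $k=\sum_{l=0}^L\phi_{\sigma h_l}Z_l$. For every $x\in X$ and every atom $f$,
\[
k(\cdot)x\in c\,\ell(L)[Z]\,\|x\|\,\calK,\qquad k*f\in c\,\ell(L)[Z]\,\calK,
\]
where $c$ is an absolute constant.
\end{lemma}

\begin{proof}
Write $\psi_l=\phi_{\sigma h_l}$. Since $\|\psi_l\|_2\le\sqrt2\,h_l^{-1/2}$, the first assertion follows from \eqref{molecule}. For the second, split $k*f=\Sigma_1+\Sigma_2+\Sigma_3$, where
\begin{gather*}
\Sigma_1=\sum_{l\ge n}(\psi_l*g_n)Z_lz_n,\qquad\Sigma_2=\sum_{l<n}(\psi_l*g_n-m_n\psi_l)Z_lz_n,\\
\Sigma_3=\sum_l\psi_lZ_l\sum_{n>l}m_nz_n.
\end{gather*}

\emph{The term $\Sigma_1$.} Put $\widetilde Z(\xi)=\sum_le^{il\xi}Z_l$ and $\chi_{n,\xi}=\sum_{n\le l\le L}e^{-il\xi}\psi_l$. Then
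\[
\Sigma_1=\frac1{2\pi}\int_{-\pi}^\pi\sum_n(\chi_{n,\xi}*g_n)\,\widetilde Z(\xi)z_n\,d\xi.
\]
The Fourier transform of $\phi_r$ satisfies $|\widehat\phi_r(\zeta)-1|\le r|\zeta|$ and $|\widehat\phi_r(\zeta)|\le2/(r|\zeta|)$. Hence
\[
\sum_l\big|\widehat\psi_l(\zeta)-\one_{\{\sigma h_l|\zeta|\le1\}}\big|\le6.
\]
The indices $l\in[n,L]$ with $\sigma h_l|\zeta|\le1$ form an interval, so $|\widehat\chi_{n,\xi}|\le6+W_L(\xi)\le7W_L(\xi)$. By Plancherel's theorem, $\|\chi_{n,\xi}*g_n\|_2\le7W_L(\xi)h_n^{-1/2}$. This function vanishes outside $[0,2h_n]$, and $[(\widetilde Z(\xi)z_n)_n]\le[Z][z]$. By \eqref{molecule}, the integrand lies in $cW_L(\xi)[Z]\calK$. Since $\calK$ is closed and convex, $\Sigma_1\in c\,\ell(L)[Z]\calK$.

\emph{The term $\Sigma_2$.} Let $n=l+d$ with $d\ge1$. From $\|\psi_l(\cdot-r)-\psi_l\|_2\le2\sqrt{2r}/h_l$ we get
\[
\|\psi_l*g_n-m_n\psi_l\|_2\le c\,2^{-d/2}h_l^{-1/2},
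\]
and this function vanishes outside $[0,2h_l]$. Moreover, $[(Z_lz_{l+d})_l]\le[Z][z]$, because
\[
\sum_la_lZ_lz_{l+d}=\frac1{2\pi}\int_{-\pi}^\pi\Big(\sum_la_le^{il\xi}Z_l\Big)\Big(\sum_ne^{-i(n-d)\xi}z_n\Big)d\xi.
\]
Only indices $l\le N$ occur. By \eqref{molecule}, the terms with a given $d$ add up to an element of $c2^{-d/2}[Z]\calK$. Thus $\Sigma_2\in c[Z]\calK$.

\emph{The term $\Sigma_3$.} By \eqref{tail},
\[
\Sigma_3=\frac1{2\pi}\int_{-\pi}^\pi\sum_l\beta_l(\xi)\psi_l\,Z_lF(\xi)\,d\xi.
\]
By \eqref{molecule}, the integrand lies in $cW_N(\xi)\ell(L)[Z][z]\calK$. Integrating and using $\ell(N)[z]\le1$, we find $\Sigma_3\in c\,\ell(L)[Z]\calK$.
\end{proof}

\begin{proposition}\label{repr}
Assume {\bf(H1)} and {\bf(H3)}. There is a nondecreasing function $\eps(h)$, with $\eps(0+)=0$, such that for all sufficiently small $h$, all $s\in[0,\tau]$, $[a,a+h]\subset[0,\tau]$ and $x\in D$,
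\[
U_{B_s}(a+t,a)x=T_s(t)x+(T_s*f)(t)\quad(0\le t\le h)\qquad\text{with }f\in\eps(h)\|x\|\calK_h.
\]
Moreover, $\|U_{B_s}(a+t,a)x\|\le c\|x\|$ for $0\le t\le h$.
\end{proposition}

\begin{proof}
Split the indices $l$ in \eqref{steklov} into the block $\{0,1\}$ and the blocks $2^{2^j}\le l<2^{2^{j+1}}$, $j\ge0$. Put $r_j=2^{-2^{2^j}}$. On the $j$-th block, $\ell(l)\le c2^j$, and \eqref{uncond} gives $[(Z(\sigma h_l))_l]\le\omega(r_jh)$. Let $k_L$ denote the kernel \eqref{steklov}. Applying Lemma \ref{key} to each block and to the term $\phi_h\,hQT(h)$, we obtain $k_L(\cdot)x\in\eps_1(h)\|x\|\calK$ and $k_L*f\in\eps_1(h)\calK$ for every atom $f$, where
\[
\eps_1(h)=c\Big(\eps_0(h)+\omega(h)+\sum_{j\ge0}2^j\omega(r_jh)\Big).
\]
Since $\int_{r_j}^{r_{j-1}}\frac{dr}{r\log(1/r)}=2^{j-1}\log2$, condition \eqref{rate} gives $\sum_j2^j\omega(r_j)<\infty$. By dominated convergence, $\eps_1(h)\to0$ as $h\to0$.

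For $z\in D$ we have $k_L(\cdot)z\to QT(\cdot)z$ uniformly on $(0,h)$ as $L\to\infty$. Hence $QT(\cdot)x\in\eps_1(h)\|x\|\calK$, and $Q(T*f)\in\eps_1(h)\calK$ for atoms with $z_n\in D$. The latter extends to all $f\in\calK$, since $f\mapsto Q(T*f)$ is bounded on $H$.

Now put $\beta=\sum_i\|b_i\|_\infty$ and
\[
Kf=\sum_ib_i(a+\cdot)Q_i(s)(T_s*f),\qquad f_0=-\sum_ib_i(a+\cdot)Q_i(s)T_s(\cdot)x.
\]
Then $K\calK\subset\beta\eps_1(h)\calK$ and $f_0\in\beta\eps_1(h)\|x\|\calK$. For small $h$ we have $\beta\eps_1(h)\le\frac12$ and, by Lemma \ref{relzero} and \eqref{uniform}, $\|K\|_{\calL(H)}\le\frac12$. The function $u=U_{B_s}(a+\cdot,a)x$ equals $T_s(\cdot)x+T_s*f$, where $f=\dot u+A(s)u$ satisfies $f=f_0-Kf$. Therefore
\[
f=\sum_{j\ge0}(-K)^jf_0\in2\beta\eps_1(h)\|x\|\calK.
\]
This is the first assertion, with $\eps(h)=2\beta\sup_{r\le h}\eps_1(r)$.

For the second, it suffices to show that $\|(T_s*f)(t)\|\le c$ for every atom $f$. Let $t\in I_j$. The terms with $n<j$ do not contribute, and those with $n=j,j+1$ are bounded by $c[z]$. For $n\ge j+2$ and $r\in I_n$ we have $\|T_s(t-r)-T_s(t)\|\le c2^{j-n}$. So the remaining terms add up to $T_s(t)\sum_{n\ge j+2}m_nz_n$, with an error of at most $c[z]$. Their sum is thus bounded by $c[z]\le c$.
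\end{proof}

\begin{theorem}\label{thm:MR}
Assume {\bf(H1)}--{\bf(H3)}, and let $P=P_0+P_1$ and $B=A+P_0$. Then $B(\cdot)$ and $A^P(\cdot)$ belong to $\sMR_q$ for every $q\in(1,\infty)$ and generate bounded evolution families on $X$. Moreover, $P_1(\cdot)$ is $L^1$-admissible for $B(\cdot)$ on intervals of length $h$ with constant $ch^{1/\mu'}$.
\end{theorem}

\begin{proof}
The maximal regularity of $B(\cdot)$ was noted after \eqref{Bs}. Let $x\in D$ and $u=U_B(\cdot,s)x$. We have
\[
\|\dot u(t)+B_s(t)u(t)\|=\|(B_s(t)-B(t))u(t)\|\le c\varpi(t-s)\|u(t)\|_D+c\|u(t)\|.
\]
H\"older's inequality and \eqref{smooth} with $q=\nu'$ give
\begin{equation}\label{freeze}
\|\dot u+B_s(\cdot)u\|_{L^1(s,s+h;X)}\le ch^{1/\nu'}\sup_{[s,s+h]}\|u\|.
\end{equation}
By Proposition \ref{repr} and Lemma \ref{transfer}, $\sup\|u\|\le c\|x\|+ch^{1/\nu'}\sup\|u\|$ on $[s,s+h]$. For small $h$ the last term can be absorbed. Thus $U_B$ is bounded, by Remark \ref{local}(i).

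Next let $J=[s+r/2,s+r]$. We apply Lemma \ref{transfer} to $u$ on $J$, with the families $A(\cdot)$ and $P_1(\cdot)$. By {\bf(H2)} and \eqref{smooth2},
\[
\|P_1u\|_{L^\mu(J;X)}\le c\big(\|u(s+r/2)\|+\|P_0u\|_{L^1(J;X)}\big)\le c\|x\|.
\]
Hence $\|P_1u\|_{L^1(J;X)}\le cr^{1/\mu'}\|x\|$. Summing over $r=2^{-n}h$ gives the last assertion. The assertions on $A^P=B+P_1$ now follow from Propositions \ref{MRcrit}(ii) and \ref{miyadera}.
\end{proof}

\begin{remark}
Even for $P_0=0$, this removes the restriction $q\le\mu$ from \cite[Theorem 3.1]{EHK22}.
\end{remark}

\section{The stability of admissibility beyond Miyadera--Voigt perturbations}\label{sec:4}

Assume {\bf(H1)} and let $1<\theta<\infty$. For $C\in\calL(D,Y)$, let $\gamma_{s,h}(C)\in[0,\infty]$ be the least $\gamma$ such that
\[
\|CT_s(\cdot)x\|_{L^\theta(0,h;Y)}\le\gamma\|x\|\qquad(x\in D).
\]
We first show that this constant controls the output of every forcing term in $\calK_h$.

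\begin{lemma}\label{output}
For $f\in\calK_h$ we have $\|C(T_s*f)\|_{L^\theta(0,h;Y)}\le c\gamma_{s,h}(C)$, with $c$ independent of $s$, $h$, $Y$ and $C$.
\end{lemma}

\begin{proof}
Write $T=T_s$ and assume that $\gamma=\gamma_{s,h}(C)$ is finite. By convexity, \eqref{uniform} and Fatou's lemma, it suffices to treat an atom with $z_n\in D$. From \eqref{weiss}, applied to the constant family $A(s)$, and \eqref{uniform}, we have
\begin{equation}\label{pointwise}
\|CT(t)\|+t\|CA(s)T(t)\|\le c\gamma t^{-1/\theta}\qquad(0<t\le h).
\end{equation}
Put $k_{l,n}=\one_{I_l}CT(\cdot)z_n$ for $l\ge0$, and $k_{l,n}=0$ for $l<0$. Then $C(T*f)=\sum_{l,n}k_{l,n}*g_n$ on $(0,h)$.

Let $\epsilon_n$ be independent uniform random signs. Then $k_{l,n}$ is the expectation of $\epsilon_n\one_{I_l}CT(\cdot)\sum_j\epsilon_jz_j$. Since the $I_l$ are disjoint, Jensen's inequality gives
\[
\sum_n\|k_{n+d,n}\|_\theta^\theta\le(\gamma[z])^\theta\qquad(d\in\mathbb Z).
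\]
Let $p=\min\{2,\theta\}$ and $1/r=1/\theta+1/p'$. Then $\|k_{l,n}\|_r\le h_l^{1/p'}\|k_{l,n}\|_\theta$, $\|g_n\|_p\le h_n^{-1/p'}$ and $\|g_n\|_1\le1$. By Young's inequality,
\[
\|k_{n+d,n}*g_n\|_\theta\le\min\{1,2^{-d/p'}\}\,\|k_{n+d,n}\|_\theta.
\]
The function $k_{l,n}*g_n$ vanishes outside $(h_{j+1},2h_j]$, where $j=\min\{l,n\}$. For fixed $d=l-n$, each point belongs to at most two of these intervals. Therefore
\[
\Big\|\sum_nk_{n+d,n}*g_n\Big\|_\theta\le2\min\{1,2^{-d/p'}\}\,\gamma[z].
\]
Choose $d_0=\lceil\theta\log_2(N+1)\rceil$. Summing over $d\ge-d_0$, we see that the terms with $n\le l+d_0$ contribute at most $c\,\ell(N)\gamma[z]\le c\gamma$.

It remains to treat the terms with $n>l+d_0$. By \eqref{pointwise}, the supremum norm and the total variation of $k_{l,n}$ are at most $c\gamma h_l^{-1/\theta}[z]$. Thus $\|k_{l,n}(\cdot-t)-k_{l,n}\|_\theta\le c\gamma(t/h_l)^{1/\theta}[z]$ for $t>0$, and
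\[
\sum_{n>l+d_0}\|k_{l,n}*g_n-m_nk_{l,n}\|_\theta\le c\gamma[z](N+1)2^{-d_0/\theta}\le c\gamma.
\]
Finally, on $I_l$ the sum of the functions $m_nk_{l,n}$ equals $CT(t)\sum_{n>l+d_0}m_nz_n$. By \eqref{tail}, its norm is at most $\frac1{2\pi}\int_{-\pi}^\pi W_N(\xi)\|CT(t)F(\xi)\|\,d\xi$. This bound does not depend on $l$, and by Minkowski's inequality its norm in $L^\theta(0,h)$ is at most $c\,\ell(N)\gamma[z]\le c\gamma$.
\end{proof}

The next proposition describes $\Obs^\theta_Y(B(\cdot))$ by a condition in which $P_0$ does not appear. The case $P_0=0$ is essentially Kharou's theorem \cite{Kharou}, see \cite[Theorem 4.3]{EHK22}.

\begin{proposition}\label{compare}
Assume {\bf(H1)} and {\bf(H3)}, and let $B=A+P_0$ and $1<\theta<\infty$. For every sufficiently small $h_*>0$, an operator $C\in\calL(D,Y)$ belongs to $\Obs^\theta_Y(B(\cdot))$ if and only if
\begin{equation}\label{criterion}
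\sup\{\gamma_{s,h}(C):0<h\le h_*,\ 0\le s\le\tau-h\}<\infty.
\end{equation}
\end{proposition}

\begin{proof}
Let $x\in D$, $u=U_B(\cdot,s)x$ and $u_s=U_{B_s}(\cdot,s)x$. Let $h$ be small and suppose that $\gamma=\gamma_{s,h}(C)$ is finite. Proposition \ref{repr} and Lemma \ref{output} give
\[
\|C(u_s-T_s(\cdot-s)x)\|_{L^\theta(s,s+h)}\le c\eps(h)\gamma\|x\|.
\]
Applied on $[a,s+h]$ for each $a\in[s,s+h)$, they also show that $C$ is $L^\theta$-admissible for $B_s(\cdot)$ on $[s,s+h]$ with constant $c\gamma$. By Lemma \ref{transfer} and \eqref{freeze}, it follows that $\|C(u-u_s)\|_{L^\theta(s,s+h)}\le ch^{1/\nu'}\gamma\|x\|$. So, if $h_*$ is small enough, independently of $C$, then for $h\le h_*$,
\begin{equation}\label{half}
\|C(u-T_s(\cdot-s)x)\|_{L^\theta(s,s+h)}\le\tfrac12\gamma_{s,h}(C)\|x\|.
\end{equation}
Since $U_B$ is bounded, \eqref{half} and Remark \ref{local}(i) show that \eqref{criterion} is sufficient.

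Conversely, let $C\in\Obs^\theta_Y(B(\cdot))$. From here on, constants may depend on $C$. We do not yet know that $\gamma_{s,h}(C)$ is finite, so we consider the bounded operators $C_\delta=CT_s(\delta)$, $0<\delta<h$. Apply \eqref{weiss} for $B(\cdot)$, with $r=\delta$, to $T_s(\delta)y$ and to $y-T_s(\delta)y$. This gives
\[
\|C_\delta y\|\le c\delta^{-1/\theta}\|y\|,\qquad\|(C-C_\delta)y\|\le c\delta^{1-1/\theta}\|y\|_D.
\]
The first inequality yields $\|C_\delta u\|_{L^\theta(s,s+\delta)}\le c\|x\|$. Since $\theta>1$, summing \eqref{smooth2} over dyadic intervals gives $\|u\|_{L^\theta(s+\delta,s+h;D)}\le c\delta^{1/\theta-1}\|x\|$. The second inequality and the admissibility of $C$ then yield $\|C_\delta u\|_{L^\theta(s+\delta,s+h)}\le c\|x\|$.

Now \eqref{half}, applied to $C_\delta$, gives $\gamma_{s,h}(C_\delta)\le c+\frac12\gamma_{s,h}(C_\delta)$. As $\gamma_{s,h}(C_\delta)$ is finite, it is at most $2c$, uniformly in $\delta$, $s$ and $h$. Letting $\delta\to0$ proves \eqref{criterion}.
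\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Assume {\bf(H1)}--{\bf(H3)} and let $P=P_0+P_1$. Then, for every Banach space $Y$,
\[
\Obs^\theta_Y(A(\cdot))=\Obs^\theta_Y(A^P(\cdot))\qquad(1<\theta<\infty).
\]
\end{theorem}

\begin{proof}
Apply Proposition \ref{compare} to $P_0$ and to the zero perturbation, with the same $h_*$. This gives $\Obs^\theta_Y(A(\cdot))=\Obs^\theta_Y(B(\cdot))$. By Theorem \ref{thm:MR}, Proposition \ref{miyadera} applies to $B(\cdot)$ and $P_1(\cdot)$. Hence $\Obs^\theta_Y(B(\cdot))=\Obs^\theta_Y(A^P(\cdot))$.
\end{proof}

With a functional calculus, \eqref{uncond} reduces to a bound on the size of the $Q_i$. We write $\Sigma_\varphi=\{z\ne0:|\arg z|<\varphi\}$.

\begin{corollary}\label{cor}
Assume {\bf(H1)} and {\bf(H2)}. Suppose that, for some $w\ge0$ and $\varphi<\pi/2$, the operators $w+A(s)$ have a bounded $H^\infty(\Sigma_\varphi)$-calculus, uniformly in $s$. Let $P_0=\sum_ib_iQ_i$ be a finite sum with bounded measurable scalar $b_i$ and relatively $\nu$-Dini families $Q_i(\cdot)$. Suppose that all $Q_i(s)$ satisfy \eqref{rho} with one nonincreasing function $\rho$ such that
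\begin{equation}\label{rhorate}
\int_2^\infty\frac{\rho(\lambda)}{\lambda\log\lambda}\,d\lambda<\infty.
\end{equation}
Then the conclusions of Theorems \ref{thm:MR} and \ref{main} hold. In particular, this applies if $\rho(\lambda)=O((\log\log\lambda)^{-\alpha})$ with $\alpha>1$.
\end{corollary}

\begin{proof}
Put $t_n=2^{-n}r$. The sum in \eqref{uncond} equals $Q_i(s)g(A(s))$, where $g(z)=\sum_na_nt_n^2ze^{-t_nz}$. On $\Sigma_\varphi-w$ we have $\operatorname{Re}z\ge|z|\cos\varphi-2w$, so
\[
|zg(z)|+r^{-1}|g(z)|\le e^{2w}\sum_n\big(|t_nz|^2+|t_nz|\big)e^{-|t_nz|\cos\varphi}\le c.
\]
The functional calculus and \eqref{uniform} give $\|g(A(s))x\|_D+r^{-1}\|g(A(s))x\|\le c\|x\|$. By \eqref{rho} with $\lambda=1/r$, the estimate \eqref{uncond} holds with $\omega(r)=c\rho(1/r)$. Then \eqref{rate} is \eqref{rhorate}.
\end{proof}

We next determine what happens when the coefficients are operators. No continuity in time is needed here. Let $A(\cdot)\in\sMR_2$ and let $P(\cdot)$ be a family. Denote by $\calR_\eps$ the set of Bochner measurable $R:[0,\tau]\to\calL(X)$ with $\|R(t)\|\le\eps$. We only consider $\eps>0$ such that $\eps\|P(\cdot)S_A\|_{\calL(L^2(0,\tau;X))}\le\frac12$. Then $A+RP\in\sMR_2$, with constants uniform in $R\in\calR_\eps$.

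\begin{theorem}\label{converse}
Let $A(\cdot)\in\sMR_2$, let $U_A$ be bounded, and let $P(\cdot)$ be a family.
\begin{itemize}
\item[(i)] If $P(\cdot)$ is $L^1$-admissible for $A(\cdot)$ on $[0,\tau]$, then there is $\eps>0$ such that $\Obs^\theta_Y(A+RP)=\Obs^\theta_Y(A)$ for all $R\in\calR_\eps$, all $\theta\in[1,\infty]$ and all $Y$.
\item[(ii)] Suppose that, for some $\eps>0$ and some $\theta\in[1,\infty]$, we have $\iota\in\Obs^\theta_X(A+RP)$ for every $R\in\calR_\eps$. Then $P(\cdot)$ is $L^1$-admissible for $A(\cdot)$ on $[0,\tau']$ for every $\tau'<\tau$. If $\theta=\infty$, this also holds for $\tau'=\tau$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Proposition \ref{miyadera}. For (ii), equip $\calR_\eps$ with the metric of $L^1(0,\tau;\calL(X))$, in which it is complete. For $x\in D$, the map $R\mapsto U_{A+RP}(\cdot,s)x\in\MR_2(s,\tau)$ is continuous, by maximal regularity and dominated convergence. Hence the set of those $R$ for which $\iota$ is $L^\theta$-admissible with constant $n$ is closed. Baire's theorem gives $n$, $R_0$ and $\delta>0$ such that this set contains every $R\in\calR_\eps$ which agrees with $R_0$ outside an interval of length at most $\delta$. We may decrease $\delta$, and the constants below do not depend on it.

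Fix $e\in D$ with $\|e\|=1$, an interval $[a,b]\subset[0,\tau']$ with $b-a\le\delta$, and $x\in D$. By the contraction principle in $L^2(a,b)$, there are $u$ and $\psi$ with
\[
u=U_A(\cdot,a)x+S_A(\psi e),\qquad\psi(t)=\tfrac\eps2\|P(t)u(t)\|.
\]
Since $Pu$ is essentially separably valued, there is a measurable, countably valued $x_0^*(t)$ in the unit ball of $X^*$ with $|\langle Pu,x_0^*\rangle|\ge\frac12\|Pu\|$ a.e. Multiplying it by a scalar function, we get a Bochner measurable $x^*(t)$ with $\|x^*\|\le2$ and $\langle Pu,x^*\rangle=\|Pu\|$. Define $R(t)y=-\frac\eps2\langle y,x^*(t)\rangle e$ on $[a,b]$, and $R=R_0$ elsewhere. Then $R\in\calR_\eps$, and $v=U_{A+RP}(\cdot,a)x$ coincides with $u$ on $[a,b]$.

Put $\Psi(t)=\int_a^t\psi$ and $G=\Psi(b)$. We have $S_A(\psi e)=\Psi e-S_A(\Psi A(\cdot)e)$, and the last term has norm at most $c\delta^{1/2}G$ in $\MR_2(a,b)$. Hence
\begin{equation}\label{G}
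\|v(b)-Ge\|\le c\|x\|+c\delta G,\qquad\int_a^b\|P(t)U_A(t,a)x\|\,dt\le\frac2\eps G+c\delta G.
\end{equation}
If $\theta=\infty$, then $\|v(b)\|\le n\|x\|$, so $G\le c\|x\|+c\delta G$. If $\theta<\infty$, Lemma \ref{transfer} on $[b,\tau]$, applied to $v-GU_{A+R_0P}(\cdot,b)e$, gives
\[
G\,\|U_{A+R_0P}(\cdot,b)e\|_{L^\theta(b,\tau;X)}\le n\|x\|+n\|v(b)-Ge\|.
\]
By \eqref{UB}, $\|U_{A+R_0P}(t,b)e-e\|\le c(t-b)$. So the norm on the left is bounded below uniformly in $b\le\tau'<\tau$, and again $G\le c\|x\|+c\delta G$. In both cases $G\le c\|x\|$ for small $\delta$. The second inequality in \eqref{G} and Remark \ref{local}(i) complete the proof.
\end{proof}

\section{Examples}\label{sec:5}

The first example applies Corollary \ref{cor} to a perturbation outside the Miyadera--Voigt class. The second shows that the range $\alpha>1$ is optimal.

\subsection{A heat equation with point observation at the critical exponent}
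Let $\Omega\subset\mathbb R^2$ be a bounded smooth domain and let $1<q<\infty$. Take $X=L^q(\Omega)$, $D=W^{2,q}(\Omega)\cap W^{1,q}_0(\Omega)$ and
\[
A(t)u=-\operatorname{div}(a(t,\cdot)\nabla u).
\]
The matrix $a$ is real, symmetric, uniformly elliptic, and H\"older continuous in $t$ with values in $C^1(\overline\Omega)$. Each $-A(t)$ generates a symmetric sub-Markovian semigroup. Such operators have maximal regularity on $L^q$ \cite{Lam87}, and a bounded $H^\infty(\Sigma_\varphi)$-calculus whose angle $\varphi<\pi/2$ and bound depend only on $q$ \cite{C83}. So $A(\cdot)$ satisfies the assumptions of Corollary \ref{cor}.

Let $Cu=u(x_0)$ with $x_0\in\Omega$. The Gaussian upper bound \cite{A68} gives
\[
\|U_A(t,s)u\|_\infty\le c\min\{(t-s)^{-1}\|u\|_1,\|u\|_\infty\}.
\]
The sublinear map $u\mapsto\|U_A(\cdot,s)u\|_\infty$ is thus of weak type $(1,1)$ and bounded on $L^\infty$. By the Marcinkiewicz theorem, $C\in\Obs^q_{\mathbb C}(A(\cdot))$. The exponent $\theta=q$ is the one fixed by scaling. In dimension two, the example in \cite[Section 5.1]{EHK22} requires $\theta<q$.

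Let $A_0=-\Delta$ with domain $D$, and let $\alpha>1$, $v\in L^\infty(\Omega)$ and $b\in L^\infty(0,\tau)$. Put
\[
\psi(z)=z\big(\log\log(e^e+z)\big)^{-\alpha},\qquad Qu=v\,\psi(A_0)u,\qquad P(t)=b(t)Q.
\]
Considering $|z|\le\sqrt\lambda$ and $|z|>\sqrt\lambda$ separately, we find
\[
|\psi(z)/(\lambda+z)|\le c\big(\log\log(e^e+\lambda)\big)^{-\alpha}\qquad(z\in\Sigma_\varphi,\ \lambda\ge1).
\]
The functional calculus of $A_0$ gives \eqref{rho} with this rate. By Corollary \ref{cor}, the point observation is $L^q$-admissible for $A^P(\cdot)$.

This perturbation need not be $L^1$-admissible. Take $q=2$, $A(t)=A_0$, $v=1$ and $b=1$. By Weyl's law, for each large $k$ there is a normalized eigenfunction $e_k$ with eigenvalue in $[2^k,2^{k+1})$. For large $N$, the unit vector $u=N^{-1/2}\sum_{N\le k<2N}e_k$ satisfies
\[
\int_0^{2^{-N}}\|Qe^{-tA_0}u\|\,dt\ge\sum_{N\le k<2N}\int_{2^{-k-1}}^{2^{-k}}|\langle Qe^{-tA_0}u,e_k\rangle|\,dt\ge c\,\frac{N^{1/2}}{(\log N)^\alpha},
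\]
and the right-hand side is unbounded. Thus, for $1<\theta<\infty$, every bounded scalar coefficient in front of $Q$ preserves $\Obs^\theta_Y(A_0)$. By Theorem \ref{converse}, arbitrarily small operator coefficients can destroy even the admissibility of $\iota$.

\subsection{A counterexample at the endpoint $\alpha=1$}
The construction uses a Hilbert-type matrix, in the spirit of \cite{KP70,MY90}.

\begin{proposition}\label{sharp}
Let $1<\theta<p<\infty$, $X=\ell^p\oplus\ell^\theta$ and $Y=\ell^\theta$. There are constant operators $A$, $Q$, $C$ with the following properties. The operator $A$ has maximal regularity and a bounded $H^\infty(\Sigma_\varphi)$-calculus for every $\varphi\in(0,\pi/2)$. The operator $Q$ satisfies \eqref{rho} with $\rho(\lambda)=O(1/\log\log\lambda)$. Finally, $C\in\Obs^\theta_Y(A)\setminus\Obs^\theta_Y(A+Q)$.
\end{proposition}

\begin{proof}
Let $\Lambda=\operatorname{diag}(2^k)_{k\ge1}$, $A=\Lambda\oplus\Lambda$ and $D=D(A)$. The functional calculus acts coordinatewise and is bounded. Maximal regularity on each summand follows from Young's inequality and Fubini's theorem. Put $C(x,y)=\Lambda^{1/\theta}y$. Then $\int_0^\infty\|Ce^{-tA}(x,y)\|^\theta dt=\|y\|^\theta/\theta$, so $C\in\Obs^\theta_Y(A)$.

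For $j\ge1$, let $N_j=2^{2^j}$ and $\Gamma_j=\{k:N_j\le k<2N_j\}$. Let $E$ be the block diagonal matrix with entries
\[
E_{kl}=\frac{2^{-j}N_j^{1/p-1/\theta}}{l-k}\qquad(k,l\in\Gamma_j,\ k\ne l),
\]
all other entries being zero. The discrete Hilbert transform is bounded on $\ell^p$. By H\"older's inequality, the $j$-th block therefore has norm at most $c2^{-j}$ from $\ell^p$ to $\ell^\theta$. Define $Q(x,y)=(0,E\Lambda x)$. Treating the blocks $j>J$ and $j\le J$ separately, we get
\[
\|Qz\|\le c2^{-J}\|z\|_D+c2^{2N_J}\|z\|\qquad(z\in D).
\]
For large $\lambda$, take the largest $J$ with $2^{2N_J}\le\sqrt\lambda$. Then $2^{-J}\le c/\log\log\lambda$, which gives \eqref{rho} with the stated rate. In particular, $A+Q$ has maximal regularity. Since $A+Q$ is triangular, its spectrum lies in $[2,\infty)$, so its analytic semigroup is exponentially stable. If $C$ were admissible for $A+Q$, the admissibility estimate would therefore hold on $(0,\infty)$.

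Let $x=\sum_{j=1}^JN_j^{-1/p}\one_{\Gamma_j}$, so that $\|x\|=J^{1/p}$. Let $y(t)$ be the second component of $e^{-t(A+Q)}(x,0)$. Evaluating the Laplace transform of $y_k$ at $2^k$ and using H\"older's inequality, we obtain
\[
2^{k/\theta}\|y_k\|_{L^\theta(0,\infty)}\ge2^k\Big|\int_0^\infty e^{-2^kt}y_k(t)\,dt\Big|=\frac12\Big|\sum_l\frac{E_{kl}x_l}{1+2^{k-l}}\Big|.
\]
Now $|(1+2^{k-l})^{-1}-\one_{\{l>k\}}|\le2^{-|l-k|}$. So, for $j\le J$ and $k$ in the first half of $\Gamma_j$, the right-hand side is at least
\[
2^{-j-1}N_j^{-1/\theta}\big(\log(N_j/2)-2\big).
\]
For $j\ge3$ this is at least $cN_j^{-1/\theta}$ with $c>0$. Summing the $\theta$-th powers over these $k$ and $j$ gives
\[
\|Ce^{-\cdot(A+Q)}(x,0)\|_{L^\theta(0,\infty;Y)}\ge c(J-2)^{1/\theta}.
\]
Since $\theta<p$, this is not $O(J^{1/p})$. Hence $C\notin\Obs^\theta_Y(A+Q)$.
\end{proof}

\begin{remark}
For each $\theta\in(1,\infty)$, the rate $(\log\log\lambda)^{-\alpha}$ thus guarantees \eqref{goal} on all Banach spaces, under the other assumptions of Corollary \ref{cor}, if and only if $\alpha>1$. We do not claim that \eqref{rhorate} is necessary for rates outside this scale.
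\end{remark}

\end{document}
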